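# Separating Linear Bound Propagation from CROWN: A Stretched-Exponential Gap in Network Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear bound propagation (LBP) saves memory over CROWN by back-substituting through one layer instead of all. It is looser on a given network, but in certified training the network can be chosen to suit the verifier. We prove that this freedom cannot always repair the loss. We give an explicit two-class distribution on $D$-pixel images and a four-layer ReLU network of size $O(D)$ that has zero verified error at $l_\infty$ radius $8/255$ under CROWN with its default bounding lines. Two layers of back-substitution already achieve this. In contrast, for some $c>0$, every network of size at most $2^{cD^{1/28}}$ has LBP verified error at least $1/2-o(1)$, even at radius $6/255$, whatever its depth, weights, activations and bounding lines. The lower bound extends to branch and bound over a fixed finite set of split thresholds, with a smaller exponent. In networks of bounded fan-in it extends to any constant number of back-substituted layers. Conversely, two layers match CROWN after a polynomial enlargement of any ReLU network, provided that CROWN's slopes come from a fixed set of polynomial size and the two-layer method may choose its lines separately for every bound.

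## 1. Introduction

A robustness verifier proves that a classifier keeps its prediction on a ball around an image. The scalable verifiers do this by propagating bounds. Interval bound propagation (IBP) [2] passes an interval for each neuron from one layer to the next. CROWN [3] replaces activations by bounding lines and substitutes backward to the input. This lets terms cancel, but it costs much more time and memory.

Lyu et al. [1] connect these two extremes. Their Relaxed-CROWN-$v$ stops the substitution after $v$ layers. The case $v=1$, called LBP, needs only a forward pass. They order the resulting methods by tightness on a fixed network, and they show experimentally that a new activation, ParamRamp, lowers the verified error.

These findings raise a question that a comparison on a fixed network cannot answer. **If the network and its activations are designed for the verifier, does stopping the back-substitution early still cost anything?** Without a limit on size it costs essentially nothing, because networks verified by IBP are already universal approximators [7]. The question is therefore about size. It requires a lower bound against every classifier for a task, including those that compute an entirely different function. Our contributions are as follows.

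1. We give a task on which a linear-size network has zero verified error under Relaxed-CROWN-2 and CROWN, with adaptive bounding lines. LBP stays near the error of a constant classifier until the size reaches $2^{\Omega(D^{1/28})}$, for every activation and every choice of lines (Theorem 3). We obtain similar bounds for branch and bound with finitely many thresholds, and for Relaxed-CROWN-$v$ on networks of bounded fan-in.
2. We prove a general simulation behind this result (Theorem 1). When features are encoded by blocks of pixels, any forward verifier can be replaced by a polynomially larger circuit that computes only with intervals.
3. We show that two layers suffice in wide ReLU networks (Theorem 4). With lines chosen separately for each bound, Relaxed-CROWN-2 on an enlarged network matches CROWN with slopes from a given finite set.

The lower bounds are unconditional. They are asymptotic and concern a constructed task.

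## 2. Background and Related Work

We first fix notation and recall the bounding methods, and then review the two lines of work closest to ours.

**Networks and verified error.** An $m$-layer network computes
$$z^{(k)}=W^{(k)}a^{(k-1)}+b^{(k)},\qquad a^{(k)}=\sigma(z^{(k)})$$
from $a^{(0)}=x\in\mathbb R^D$. The output $f=z^{(m)}$ is a scalar margin whose sign is the prediction. The *size* is the total number of inputs, neurons and nonzero weights. The *fan-in* is the largest number of nonzero weights entering a neuron.

Pixel values and radii are measured in units of $1/255$. We write $\mathbb B(x,\epsilon)$ for the closed $l_\infty$ ball, and logarithms have base 2. The *verified error* is the probability of drawing an image for which the verifier fails to prove that $f$ has the correct strict sign on the whole ball.

**Bounding methods.** Given an interval $[l,u]$ for a pre-activation, *bounding lines* are affine functions lying below and above $\sigma$ on $[l,u]$. To bound a neuron of layer $k$, Relaxed-CROWN-$v$ substitutes these lines and collects terms until it reaches $z^{(k-v)}$ or the first layer. It then inserts the stored bounds for that layer, which are affine in $x$. Optimizing the result over the ball gives the neuron's interval.

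LBP is the case $v=1$, CROWN never stops early, and IBP is LBP with constant lines [1]. CROWN-IBP [4] and CROWN-LBP [1] use IBP or LBP for the hidden layers and CROWN for the output. Forward methods similar to LBP appear in [5, 6].

CROWN's default *adaptive strategy* treats a ReLU exactly when $u\le0$ or $l\ge0$. Otherwise the upper line is the chord, and the lower line is $z$ if $|l|\le u$ and $0$ if not.

**Expressivity under verification.** Interval universal approximation is proved in [7, 8], and [8] shows that constructing such approximations is computationally hard. The works [9, 10] study which functions a relaxation can bound exactly. Salman et al. [11] compare relaxations on a given network. In global optimization, forward McCormick relaxations are compared with auxiliary-variable relaxations of a given expression [12]. These results do not compare the network sizes that LBP and CROWN need for a task.

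**Monotone circuits.** Our interval circuits are a form of Pudlák's monotone real circuits [14]. Monotone complexity has been used to study three-valued evaluation [19] and integer branch and bound [20]. Razborov [13] proved a superpolynomial monotone lower bound for bipartite matching, and Cavalar et al. [15] improved it to $2^{n^{\Omega(1)}}$.

We need a variant for real gates and a biased distribution, so we include a proof. It uses known methods: Razborov's approximations and robust sunflowers obtained from Janson's inequality [16]. Scoring short terms by the values they force also appears in [17]. The lower bounds of [17] for linear programming gates do not apply to our task, since such gates decide bipartite matching [18].

## 3. Forward Verification

In this section we define a class of verifiers that contains LBP with every activation and every choice of lines. LBP keeps two facts about a neuron: an interval $I(x)$ between its affine bounds at each input $x$, and an interval $J$ valid on the whole ball. Because its inequalities are linear, they also hold for the *average* of two executions of the network. This is the only property we retain.

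**Schemes.** A *scheme* for $f$ of size $N$ and locality $q\ge1$ is a list of functions $g_1,\dots,g_N:\mathbb R^D\to\mathbb R$, called nodes, with sets $\Gamma_k\subseteq\{1,\dots,k-1\}$ of size at most $q$. The first $D$ nodes are the pixels and $g_N=f$. The other nodes are arbitrary.

All intervals below are closed and may be empty or unbounded. For two inputs $y,y'$, write $\bar g_j=(g_j(y)+g_j(y'))/2$. Given $x$ and intervals $I_j,J_j$ for $j\in\Gamma_k$, let $\operatorname{Mid}_k(x;I,J)$ be the closed convex hull of the values $\bar g_k$ over all $y,y'\in\mathbb R^D$ such that
$$\frac{y+y'}2=x,\qquad g_j(y),\,g_j(y')\in J_j\ \text{ and }\ \bar g_j\in I_j\quad\text{for all }j\in\Gamma_k. \tag{1}$$

**Refutations.** A *constraint* is a list of intervals $K=(K_1,\dots,K_N)$. An input $y$ satisfies it if $g_k(y)\in K_k$ for every $k$.

A *forward refutation* of $K$ on a set $X$ consists of intervals $J_k$ and $I_k(x)$, for $x\in X$, that obey the following rules. Say that $x$ *survives* $k$ if $I_1(x),\dots,I_k(x)$ are all nonempty.

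- **(F1)** If $x$ survives $k-1$, then $I_k(x)\supseteq K_k\cap\operatorname{Mid}_k(x;I(x),J)$.
- **(F2)** If $x$ survives $k$, then $I_k(x)\subseteq J_k$.
- **(F3)** No $x\in X$ survives $N$.

Refutations are sound. If $x\in X$ satisfied $K$, the pair $y=y'=x$ would give $g_k(x)\in I_k(x)\subseteq J_k$ by induction, contradicting (F3). A refutation on $X$ also restricts to every subset of $X$.

**Branch and bound.** Fix a nonempty finite set $\Theta$ of thresholds, such as all floating-point numbers of a given length. To verify a negative image, start with $K_N=[0,\infty)$ and all other $K_k=\mathbb R$. For a positive image use $K_N=(-\infty,0]$.

A split chooses a node $k$ and a threshold $\theta\in\Theta$. Its two children intersect $K_k$ with $(-\infty,\theta]$ and $[\theta,\infty)$. The image is *forward verified with $T$ leaves* if there is a tree of splits with at most $T$ leaves, each having a forward refutation on the ball. The tree and the refutations may depend arbitrarily on the image. The scheme and $\Theta$ are fixed.

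At a leaf, a bounding method may intersect its intervals with $K$. It may also discard inputs at which earlier affine bounds are incompatible with $K$. This includes passing to a sub-box, as in [6].

**Lemma 1.** *Consider a network of size $N_0$ with arbitrary activations and arbitrary valid bounding lines, with or without splits.*

*(a) The certificates of IBP and LBP are forward refutations for a fixed scheme of size $O(N_0)$ and locality $2$.*

*(b) If the fan-in is at most $\Delta\ge2$, the certificates of Relaxed-CROWN-$v$ are forward refutations for a fixed scheme of size at most $N_0$ and locality $2\Delta^v$. This holds even if the lines are chosen separately for each bound.*

The proof is in Appendix A.1.

## 4. From Forward Bounds to Interval Circuits

LBP improves on IBP by cancelling terms that are linear in the pixels. We now encode features so that this ability gives no advantage.

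**Block images.** Let $E$ be a set of $d\ge2$ features. An image has one block of $d$ pixels for each feature, so $D=d^2$.

- The *negative image* $x_S^-$, for $S\subseteq E$, has value $14$ throughout the blocks in $S$ and value $8$ elsewhere.
- A *positive image with pattern* $V\subseteq E$ has one pixel of value $25$ in each block of $V$ and value $8$ elsewhere.

Write $\mathbf 1_t$ for the $t$-th unit vector of a block. The blocks $9+10\cdot\mathbf 1_t$ and $9+10\cdot\mathbf 1_{t'}$ are within distance $6$ of blocks with a bright pixel. When $t\ne t'$, their midpoint is within distance $6$ of a block of value $8$. Averaging therefore hides the pattern, and one small sample of midpoints can serve for all patterns at once.

**Interval circuits.** An *interval circuit* over $E$ is a sequence of gates, each assigning an interval to every $S\subseteq E$. The input gate for $e$ equals $\mathbb R$ if $e\in S$ and $\emptyset$ otherwise. Every other gate is an inclusion-monotone function of at most $\tau$ earlier gates, where $\tau$ is the fan-in. Constants are allowed. The size is the number of gates, and $\mathcal C(S)$ denotes the value of the output gate.

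**Theorem 1.** *Fix a scheme for $f$ of size $N$ and locality $q$, a threshold set $\Theta$, an integer $T\ge1$ and $0<\alpha<1$. There is an interval circuit $\mathcal C$ over $E$, of fan-in at most $2q+2$ and size $(NT|\Theta|)^{O(1+\log T)}/\alpha^2$, such that for all $S,V\subseteq E$:*

*(a) If $x_S^-$ is forward verified with $T$ leaves at radius $6$, then $\mathcal C(S)=\emptyset$.*

*(b) If $\mathcal C(V)=\emptyset$, then $f>0$ on $\mathbb B(x,6)$ for at most an $\alpha$ fraction of the positive images $x$ with pattern $V$.*

*For $T=1$ the size is $O(N^5/\alpha^2)$.*

Appendices A.2 and A.3 contain the proof.

## 5. Separating IBP, LBP and CROWN

By Theorem 1, it remains to find patterns that interval circuits cannot distinguish but back-substitution can. We use perfect matchings and violations of Hall's condition.

**The task.** View $[n]^2$ as the edges between $n$ rows and $n$ columns. Let $\pi\subseteq[n]^2$ be a uniformly random perfect matching. Put each row in a set $A$ with probability $2n^{-1/4}$ and each column in a set $B$ with probability $n^{-1/4}$, all independently. Define
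$$G=\{(i,j): i\notin A\text{ or }j\in B\}.$$

Let $E=[n]^2\cup\{0\}$, so that $D=(n^2+1)^2$. The distribution $\mathcal D_n$ draws each of the following with probability $1/2$:

- a uniformly random positive image with pattern $\pi$;
- the negative image $x^-_{G\cup\{0\}}$, conditioned on $|A|>|B|$.

**Theorem 2.** *Let $n$ be sufficiently large, $\tau\ge1$, $L=\lfloor n^{1/7}\rfloor$ and $w=\lfloor L/(2\tau)\rfloor$. Every interval circuit over $[n]^2$ of fan-in $\tau$ and size at most $2^w/(4n)$ satisfies*
$$\Pr[\mathcal C(\pi)\ne\emptyset]\le 1/n\qquad\text{or}\qquad\Pr[\mathcal C(G)=\emptyset]\le2n^{-3/28}.$$

We prove this in Appendices A.4 and A.5.

**A small network.** Let $\gamma=n-5/2$ and define
$$\begin{aligned}
\phi_e&=1-\operatorname{relu}\Big(1-\sum_{t}\operatorname{relu}(x_{e,t}-16)\Big),\\
\rho_i&=1-\sum_j\phi_{ij}+\gamma\phi_0,\qquad \chi_j=\sum_i\phi_{ij}-1-\gamma\phi_0,\\
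f&=\tfrac12-\sum_i\operatorname{relu}(\rho_i)-\sum_j\operatorname{relu}(\chi_j).
\end{aligned}\tag{2}$$
On a negative image, the adaptive strategy gives lower slope $1$ exactly to the rows in $A$ and the columns in $B$. Collecting terms cancels all features in $A\times B$ and yields
$$f\le\tfrac12-(|A|-|B|)(1+\gamma\phi_0)+\sum_{i\in A,\,j\notin B}\phi_{ij}-\sum_{i\notin A,\,j\in B}\phi_{ij}. \tag{3}$$
The first sum vanishes on the ball, so $f\le-1/2$. The cancellation takes place among hidden neurons, one layer further back than LBP looks. Our main theorem says that no redesign of the network can replace it.

**Theorem 3.** *There is a constant $c>0$ such that the following hold on $\mathcal D_n$ for all sufficiently large $n$.*

*(a) The four-layer ReLU network (2) has size $O(D)$. Its verified error at radius $8$ is zero under CROWN, CROWN-IBP, CROWN-LBP and Relaxed-CROWN-$v$ for every $v\ge2$, all with the adaptive strategy.*

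*(b) Let $f$ be any function with a scheme of size $N$ and locality $q$. If*
$$q\,(1+\log T)\log(NT|\Theta|)\le c\,n^{1/7},$$
*then forward verification with $T$ leaves has verified error at least $1/2-n^{-1/10}$ at every radius $\epsilon\ge6$.*

**Corollary 1.** *For large $n$, a verified error below $1/2-n^{-1/10}$ on $\mathcal D_n$ at a radius $\epsilon\ge6$ requires the following, for all activations and bounding lines.*

*(a) With LBP, the network has size $2^{\Omega(D^{1/28})}$.*

*(b) With LBP and branch and bound, the network size, the number of leaves or the number of available thresholds is $2^{\Omega(D^{1/56})}$.*

*(c) With Relaxed-CROWN-$v$ and fan-in $\Delta\ge2$, the network has size $2^{\Omega(D^{1/28}/\Delta^v)}$.*

*On the other hand, adaptive CROWN attains zero verified error at radius $8$ on a ReLU network of polynomial size, fan-in $2$ and depth $O(\log D)$.*

Thus, for polynomial-size networks of fan-in $2$, this task needs $\Theta(\log D)$ layers of back-substitution.

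Theorem 3 does not hold merely because LBP is as weak as IBP. Removing the blocks separates those two methods as well.

**Proposition 1.** *Modify $\mathcal D_n$ to use one pixel per feature, with the values $14$ and $25$ replaced by $24$ and $40$. At radius exactly $8$, adaptive LBP has zero verified error on a ReLU network of size $O(n^2)$. For large $n$, IBP needs size $2^{\Omega(n^{1/7})}$ to obtain verified error below $1/2-n^{-1/10}$.*

These three statements are proved in Appendix A.6.

## 6. Two Layers in Wide Networks

We now ask whether further gaps appear beyond $v=2$ when the fan-in is unrestricted. Here we let the verifier choose its lines separately for every bound it computes, as in [22].

The idea is to store old bounding inequalities as intervals of extra neurons, in the manner of template polyhedra [24]. Tilting the bounding line of such a neuron adds any nonnegative multiple of the stored inequality, much like the multipliers of [23].

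**Theorem 4.** *Let $f$ be an $m$-layer ReLU network with $H$ hidden neurons, and let $\mathcal S$ be a finite set of slopes containing $0$. There is an $m$-layer ReLU network $\tilde f$ of width $O(D+|\mathcal S|H)$, equal to $f$ on $[0,255]^D$, with the following property. For every box $X\subseteq[0,255]^D$, valid lines can be chosen separately for each bound so that the output bounds of Relaxed-CROWN-2 on $\tilde f$ satisfy:*

*(a) They are at least as tight as those of CROWN on $f$ with any lines whose slopes lie in $\mathcal S$.*

*(b) If $\mathcal S=\{0,1/Q,\dots,1\}$ and the sides of $X$ have length at most $2\epsilon$, they are looser than those of CROWN on $f$ with arbitrary lines by at most*
$$\frac{3^m\epsilon}{Q}\prod_{k=1}^m\|W^{(k)}\|_\infty .$$

Here $\|\cdot\|_\infty$ is the largest absolute row sum. The proof, in Appendix A.7, finds the lines by linear programming. The theorem therefore concerns the existence of certificates and does not give a faster verifier.

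## 7. Conclusion

Stopping back-substitution after one layer can cost a stretched-exponential factor in network size, and no activation function removes this cost. A second layer recovers CROWN's power in wide ReLU networks, under the conditions of Theorem 4. At bounded fan-in, no constant number of layers does.

Several questions remain. Our separation holds for radii from $6/255$ to $8/255$, and we do not know whether the ratio of these radii can grow with the dimension. The small network uses the adaptive strategy, so we do not separate LBP from CROWN under the tight strategy of [1]. We also leave open whether Theorem 4 holds with one pair of lines per neuron.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

For every node, let $L_k(x)$ and $U_k(x)$ be its affine bounds, and set $I_k(x)=[L_k(x),U_k(x)]\cap K_k$. Let $J_k$ be the interval that the method uses for the node, or $\mathbb R$ if it computes none. Rule (F2) holds by the way intervals are computed, and (F3) holds when the method succeeds. For (F1), it suffices to show that (1) implies $L_k(x)\le\bar g_k\le U_k(x)$. For pixels this is immediate.

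(a) Take as nodes the pixels, the partial sums of each pre-activation, and the activations. LBP bounds a sum by adding the bounds of its terms, exchanging $L$ and $U$ for negative weights. The averages $\bar g$ obey the same linear relation as the nodes, so the claim holds for sums.

Suppose $g_k=\sigma(g_j)$, and let $sz+t$ be the upper line on $J_j$. It is valid at both $g_j(y)$ and $g_j(y')$. Hence
$$\bar g_k\le s\bar g_j+t\le\max(s,0)\,U_j(x)+\min(s,0)\,L_j(x)+t=U_k(x).$$
The lower bound is symmetric.

(b) Take as nodes the pixels and the pre-activations. First-layer nodes are affine, so the claim holds for them. For another node, let $\Gamma_k$ consist of its ancestors in the $v$ preceding hidden layers. There are at most $\Delta+\dots+\Delta^v\le2\Delta^v$ of them.

By (1), every line used with a nonzero coefficient is valid at both $y$ and $y'$. The back-substituted inequality therefore holds at both inputs, and hence for the averages. Inserting $\bar g_j\in I_j(x)$ at the lowest layer gives exactly $L_k(x)$ and $U_k(x)$. ∎

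### A.2. Simulating one forward pass

Let $\Omega=([d]^2)^E$. For $p=(t_e,t'_e)_{e\in E}\in\Omega$, define the image $x(p)$ by
$$x(p)_e=9+5\cdot\mathbf 1_{t_e}+5\cdot\mathbf 1_{t'_e}.$$
Call $p$ *available for* $S$ if $t_e\ne t'_e$ for all $e\notin S$, and let $\Omega_S$ be the set of such $p$. Then $|\Omega_S|/|\Omega|\ge(1-1/d)^d\ge1/4$.

For uniform $p\in\Omega_V$, define random images $y_V,y'_V$. In a block $e\in V$ they equal $9+10\cdot\mathbf 1_{t_e}$ and $9+10\cdot\mathbf 1_{t'_e}$, respectively. In every other block both equal $x(p)_e$. We use three facts.

- **(P1)** If $p\in\Omega_S$, then $x(p)\in\mathbb B(x_S^-,6)$. Indeed, its values lie in $\{9,14\}$ outside $S$ and in $\{9,14,19\}$ inside $S$.
- **(P2)** The midpoint of $y_V$ and $y'_V$ is $x(p)$. Moreover, $y_V$ is within distance $6$ of the positive image with bright pixels $(e,t_e)$ for $e\in V$. That image is uniform among those with pattern $V$.
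- **(P3)** For every set $Y$, we have $\Pr[y_V,y'_V\in Y]\ge\Pr[y_V\in Y]^2$. Given the pairs outside $V$, the two images are independent and identically distributed, so this is Cauchy–Schwarz.

**Lemma 2.** *Suppose an interval circuit has gates $K_1,\dots,K_N$, and let $0<\beta<1$. One can append $O(N^5/\beta^2)$ gates of fan-in at most $2q+2$, ending in a gate $\operatorname{Ref}_0(K)$, such that for all $S,V\subseteq E$:*

*(a) If a constraint $K'\supseteq K(S)$ has a forward refutation on $\mathbb B(x_S^-,6)$, then $\operatorname{Ref}_0(K)$ is empty at $S$.*

*(b) If $\operatorname{Ref}_0(K)$ is empty at $V$, then $y_V$ satisfies $K(V)$ with probability at most $\beta$.*

*Proof.* Put $\eta=(\beta/2N)^2$, and use the conventions $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$.

*Construction.* Let $I_0(S,p)=\mathbb R$ if $p\in\Omega_S$, and $\emptyset$ otherwise. For $k=1,\dots,N$ in order, and for all $S$ and $p$, define
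$$I_k(S,p)=\begin{cases}K_k(S)\cap\operatorname{Mid}_k\big(x(p);I(S,p),J(S)\big)&\text{if }I_{k-1}(S,p)\ne\emptyset,\\ \emptyset&\text{otherwise.}\end{cases}$$
Only then choose a sample $P_k\subseteq\Omega$, and let $J_k(S)$ be the closed convex hull of $\bigcup_{p\in P_k}I_k(S,p)$.

To choose $P_k$, order each $\Omega_V$ by decreasing $\sup I_k(V,p)$ and take the shortest initial segment containing at least an $\eta$ fraction of $\Omega_V$. Do the same for increasing $\inf I_k(V,p)$. This gives $2^{d+1}$ sets, each of density at least $\eta/4$ in $\Omega$. A random sample of $\lceil4(d+1)/\eta\rceil$ points misses one of them with probability at most $(2/e)^{d+1}<1$. Fix a sample that meets them all. Then, for every $V$,
$$\Pr_{p\in\Omega_V}[\sup I_k(V,p)>\sup J_k(V)]\le\eta, \tag{4}$$
and the symmetric statement holds for infima.

*Size.* The circuit needs the gates $I_0(\cdot,p),\dots,I_N(\cdot,p)$ only for $p\in P_1\cup\dots\cup P_N$. Since $d\le N$, there are $O(N^4/\beta^2)$ such points.

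Each $I_0(\cdot,p)$ is an intersection of at most $d$ input gates. Each later $I_k(\cdot,p)$ is inclusion-monotone in at most $2q+2$ gates. Each $J_k$ is computed by binary hull operations. This gives $O(N)$ gates per sampled point. Set $\operatorname{Ref}_0(K)=J_N$.

*Part (a).* Let $(I',J')$ be the refutation. We show by induction on $k$ that $I_k(S,p)\subseteq I'_k(x(p))$ for $p\in\Omega_S$, and that $J_k(S)\subseteq J'_k$.

Suppose $I_k(S,p)\ne\emptyset$. Then $p\in\Omega_S$ and all earlier $I_j(S,p)$ are nonempty. By (P1) and induction, $x(p)$ lies in the ball and survives $k-1$. Rule (F1) and the monotonicity of $\operatorname{Mid}_k$ give $I_k(S,p)\subseteq I'_k(x(p))$. So $x(p)$ survives $k$, and (F2) gives $I_k(S,p)\subseteq J'_k$. Taking hulls completes the induction.

By (F3), every $I_N(S,p)$ is empty, and so is $J_N(S)$.

*Part (b).* Let $Y_k^+$ be the set of inputs $y$ that satisfy $K(V)$ and have
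$$g_j(y)\in J_j(V)\ \text{ for all }j<k,\qquad g_k(y)>\sup J_k(V).$$
Define $Y_k^-$ in the same way with $g_k(y)<\inf J_k(V)$.

Suppose both $y_V$ and $y'_V$ lie in $Y_k^+$. We claim that $\bar g_j\in I_j(V,p)$ for all $j\le k$. By induction, the preceding interval is nonempty and the pair satisfies (1) for node $j$. Also $\bar g_j\in K_j(V)$ by convexity. This proves the claim, and so $\sup I_k(V,p)\ge\bar g_k>\sup J_k(V)$.

By (P3) and (4), $\Pr[y_V\in Y_k^+]\le\sqrt\eta$, and likewise for $Y_k^-$. If $J_N(V)=\emptyset$, every input satisfying $K(V)$ lies in one of these $2N$ sets. Their total probability is at most $2N\sqrt\eta=\beta$. ∎

### A.3. Proof of Theorem 1

We adapt the recursive search for tree-like proofs [21]. A *literal* is a node $k$ together with a closed half-line $\mathcal H$ whose endpoint lies in $\Theta$. Write $\mathcal H'$ for the opposite closed half-line.

For $r\ge1$, construct $\operatorname{Ref}_r(K)$ by sweeping $T$ times through all $2N|\Theta|$ literals. At the literal $(k,\mathcal H)$:

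1. Apply $\operatorname{Ref}_{r-1}$ to the current constraint with $K_k$ replaced by $K_k\cap\mathcal H$.
2. Replace $K_k$ by a gate that equals $K_k\cap\mathcal H'$ if the result is empty and $K_k$ otherwise. This gate is inclusion-monotone in both arguments.

Finally, apply $\operatorname{Ref}_0$ to the resulting constraint. The construction uses Lemma 2 a total of $c_r\le(2NT|\Theta|+1)^r$ times.

*Claim 1. Suppose a tree with at most $T$ leaves, and fewer than $2^{r+1}$, refutes some $K'\supseteq K(S)$ on $\mathbb B(x_S^-,6)$. Then $\operatorname{Ref}_r(K)$ is empty at $S$.*

For $r=0$ this is Lemma 2(a). For $r\ge1$, maintain a vertex of the tree whose constraint contains the current $K(S)$, starting at the root. If the vertex is internal, one child has fewer than $2^r$ leaves below it. When that child's literal is reached, the recursive call is empty by induction. The update then places $K(S)$ inside the constraint of the other child, and we move there. After $T$ sweeps we are at a leaf, and Lemma 2(a) applies.

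*Claim 2. If $\operatorname{Ref}_r(K)$ is empty at $V$, then $y_V$ satisfies $K(V)$ with probability at most $c_r\beta$.*

For $r=0$ this is Lemma 2(b). For $r\ge1$, induction shows that each update removes probability at most $c_{r-1}\beta$. The final constraint is satisfied with probability at most $\beta$. Summing proves the claim.

Now take $r=\lfloor\log T\rfloor$ and $\beta=\alpha/c_r$. Let $\mathcal C=\operatorname{Ref}_r(K)$ for the constant constraint $f\ge0$. Its size is $O(c_r^3N^5/\alpha^2)$. Claim 1 gives (a). Claim 2 and (P2) give (b). ∎

### A.4. A sunflower lemma

We use Janson's inequality [25, Theorem 2.14] in the following form. Let $Y$ contain each element of a finite set independently, and let $(W_i)$ be a finite list of nonempty subsets. Put
$$\mu=\sum_i\Pr[W_i\subseteq Y],\qquad\bar\Delta=\sum_{i,j:\,W_i\cap W_j\ne\emptyset}\Pr[W_i\cup W_j\subseteq Y],$$
where the second sum is over ordered pairs and includes $i=j$. Then the probability that $Y$ contains no $W_i$ is at most $\exp(-\mu^2/2\bar\Delta)$. Repeated sets are allowed, as one sees by adding to each set a private element of probability $1$.

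**Lemma 3.** *Let $n$ be large and $1\le\ell\le L$. Let $\mathcal F$ be a family of more than $(n/4)^\ell$ matchings with $\ell$ edges each. There are a matching $C$ with $|C|<\ell$ and a nonempty family $\mathcal F'\subseteq\mathcal F$ of matchings containing $C$ such that*
$$\Pr[C\subseteq G\text{ and no }M\in\mathcal F'\text{ lies in }G]\le\exp(-n^{0.15}).$$

*Proof.* Let $R(M)$ be the set of rows of $M$. Put $\kappa_1=n^{0.3}$ and $\kappa_2=n^{0.7}/4$. For a matching $C$ and a set of rows $R\supseteq R(C)$, define
$$\mathcal F(C,R)=\{M\in\mathcal F:C\subseteq M,\ R\subseteq R(M)\}.$$
Choose $(C,R)$ to maximize $|\mathcal F(C,R)|\,\kappa_1^{|R|}\kappa_2^{|C|}$, and set $\mathcal F'=\mathcal F(C,R)$. The empty pair has value greater than $(n/4)^\ell$, while a pair with $|C|=\ell$ has value at most $(n/4)^\ell$. Thus $\mathcal F'\ne\emptyset$ and $|C|<\ell$.

For $M\in\mathcal F'$, let $W(M)$ consist of the rows $R(M)\setminus R$ and the columns that $M$ matches to $R\setminus R(C)$. Let $Y$ consist of the rows outside $A$ and the columns in $B$. If $C\subseteq G$ and $W(M)\subseteq Y$, then $M\subseteq G$. All sets $W(M)$ are nonempty. They have the same numbers of rows and of columns, so they are equally likely to lie in $Y$.

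Let $Z\subseteq W(M)$ have $i$ rows and $j$ columns. A matching $M'$ with $Z\subseteq W(M')$ contains these $i$ rows and matches these $j$ columns to $R\setminus R(C)$, in one of at most $L^j$ ways. By maximality, at most a $\kappa_1^{-i}(L/\kappa_2)^j$ fraction of $\mathcal F'$ does so. Hence, for uniform $M'\in\mathcal F'$ and large $n$,
$$\frac{\Pr[Z\subseteq W(M')]}{\Pr[Z\subseteq Y]}\le\Big(\frac2{\kappa_1}\Big)^i\Big(\frac{Ln^{1/4}}{\kappa_2}\Big)^j\le(2n^{-0.3})^{|Z|}.$$
Summing over the possible nonempty intersections $Z=W(M)\cap W(M')$ gives
$$\bar\Delta/\mu^2\le(1+2n^{-0.3})^L-1\le4Ln^{-0.3}.$$
Since $0.3-1/7>0.15$, Janson's inequality finishes the proof. ∎

### A.5. Proof of Theorem 2

Let the circuit have $s$ gates. Replace each interval gate $I$ by the two functions $\sup I$ and $-\inf I$, with values in $[-\infty,\infty]$. Inclusion of intervals is equivalent to inequality in both coordinates.

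We obtain functions $\varphi_1,\dots,\varphi_{2s}$. Each either comes from an input gate or has at most $2\tau$ predecessors with the following property: if every predecessor is at least as large at $G$ as at $\pi$, then so is the function itself.

**Scores.** Put $\delta_\ell=2^{-L}(2n^2)^{-\ell}$, and let $\mathcal G_0$ be the set of all graphs. Given $\mathcal G_{j-1}$, define the score $\hat\varphi_j(M)$ of a matching with $|M|\le L$ to be the largest $t\in[-\infty,\infty]$ such that
$$\Pr[G\in\mathcal G_{j-1},\ M\subseteq G,\ \varphi_j(G)<t]\le\delta_{|M|}.$$
The maximum exists because the probability space is finite.

Obtain $\mathcal G_j$ by deleting from $\mathcal G_{j-1}$ every $G$ that contains some such $M$ with $\varphi_j(G)<\hat\varphi_j(M)$. Each step deletes probability at most $\sum_\ell n^{2\ell}\delta_\ell\le2^{1-L}$. Therefore
$$\Pr[G\notin\mathcal G_{2s}]\le4s\,2^{-L}\le1/n. \tag{5}$$

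**Records are few.** Call $M$ a *record* for $j$ if its score exceeds the score of each proper subset. We claim that at most $(n/4)^\ell$ records have size $\ell\ge1$.

Otherwise, apply Lemma 3 to them and put $t=\min_{M\in\mathcal F'}\hat\varphi_j(M)$. Then $t>\hat\varphi_j(C)$. However, for large $n$,
$$\Pr[G\in\mathcal G_{j-1},\ C\subseteq G,\ \varphi_j(G)<t]\le e^{-n^{0.15}}+n^{2(\ell-|C|)}\delta_\ell\le\delta_{|C|},$$
because $e^{-n^{0.15}}\le\delta_L/2$. This contradicts the definition of $\hat\varphi_j(C)$.

Call $\pi$ *good* if it contains no record of size greater than $w$, for any $j$. A fixed matching with $\ell\le L$ edges lies in $\pi$ with probability at most $(2/n)^\ell$. So $\pi$ fails to be good with probability at most $2s\sum_{\ell>w}2^{-\ell}\le1/n$.

**Short witnesses.** Fix a good $\pi$. We show by induction that for each $j$ there is a matching $M_j\subseteq\pi$ with $|M_j|\le w$ and
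$$\varphi_j(G)\ge\varphi_j(\pi)\quad\text{for all }G\in\mathcal G_j\text{ containing }M_j. \tag{6}$$

For the input gate of an edge $e$, let $M=\{e\}\cap\pi$. Otherwise, let $M$ be the union of the witnesses of the predecessors. In both cases $|M|\le L$, and $\varphi_j(G)\ge\varphi_j(\pi)$ for every $G\in\mathcal G_{j-1}$ containing $M$. Thus $\hat\varphi_j(M)\ge\varphi_j(\pi)$.

Choose a minimal $M_j\subseteq M$ whose score is at least $\varphi_j(\pi)$. It is a record, so $|M_j|\le w$. The definition of $\mathcal G_j$ gives (6).

**Conclusion.** If $\Pr[\mathcal C(\pi)\ne\emptyset]>1/n$, some good $\pi$ has $\sup\mathcal C(\pi)>-\infty$. By (6), there is a matching $M$ with at most $w$ edges such that $\mathcal C(G)\ne\emptyset$ whenever $M\subseteq G\in\mathcal G_{2s}$.

The event $M\not\subseteq G$ requires a row of $M$ to lie in $A$. Its probability is at most $2wn^{-1/4}\le n^{-3/28}$. Together with (5), this proves the theorem. ∎

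### A.6. Proofs of the separations

**Proof of Theorem 3(a).** At radius $8$, a first-layer pre-activation has interval $[-16,0]$, $[-10,6]$ or $[1,17]$, for a pixel of value $8$, $14$ or $25$ respectively. Consider the second-layer neuron of a block.

- If all pixels have value $8$, its pre-activation is exactly $1$. Hence $\phi_e=0$.
- If one pixel has value $25$, its interval is $[-16,0]$. It is dead, and $\phi_e=1$.
- If all pixels have value $14$, the first-layer lower lines are $0$. Its upper affine bound is then the constant $1$, and its interval is $[1-6d,1]$. Its lower line is $0$, and its upper line is increasing with value $1$ at $1$. Substitution therefore bounds $\phi_e$ by the constants $0$ and $1$.

The blocks are disjoint. So once an expression has been collected in the variables $\phi_e$, every listed method bounds it by inserting these constants. In particular, all of them compute the same third-layer intervals.

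On a positive image, all $\rho_i$ and $\chi_j$ are bounded by exactly $0$, and the lower bound on $f$ is $1/2$.

On a negative image, with degrees taken in $G$,
$$\rho_i\in[1-\deg i,\ n-\tfrac32],\qquad\chi_j\in[-(n-\tfrac32),\ \deg j-1].$$
Rows outside $A$ and columns in $B$ have degree $n$. Since $|A|>|B|$, all other vertices have degree at most $n-1$. The lower line is therefore the identity for $i\in A$ and for $j\in B$, and it is zero otherwise. This includes the cases where the neuron is stable. We obtain (3), and inserting the constants gives $f\le-1/2$. ∎

**Proof of Theorem 3(b).** It suffices to treat radius $6$. Apply Theorem 1 with $\alpha=1/n$, and fix the input gate of feature $0$ to $\emptyset$. The fan-in is at most $4q$. Since $n\le N$, the logarithm of $4n$ times the size is $O((1+\log T)\log(NT|\Theta|))$. For small enough $c$, Theorem 2 applies, and we consider its two alternatives.

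Suppose $\Pr[\mathcal C(\pi)\ne\emptyset]\le1/n$. By Theorem 1(b), a positive image is robustly classified with probability at most $2/n$. By soundness, it is verified with at most that probability.

Suppose instead that $\Pr[\mathcal C(G)=\emptyset]\le2n^{-3/28}$. If $x^-_{G\cup\{0\}}$ is verified, then $\mathcal C(G)=\emptyset$ by Theorem 1(a) and monotonicity. Chebyshev's inequality gives $\Pr[|A|>|B|]\ge1/2$ for large $n$. Hence a negative image is verified with probability at most $4n^{-3/28}$.

In both cases the verified error is at least $1/2-n^{-1/10}$ for large $n$. ∎

**Proof of Corollary 1.** The lower bounds follow from Lemma 1 and Theorem 3(b), since $n^{1/7}=\Theta(D^{1/28})$.

For the upper bound, replace each affine layer of (2) by binary summation trees of equal depth $O(\log D)$. Give each inserted ReLU a large offset and subtract it in the next layer. With large enough offsets, CROWN finds all inserted neurons alive and substitutes through them exactly. Its bounds on the original neurons are unchanged. ∎

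**Proof of Proposition 1.** In (2), use
$$\phi_e=\big(\operatorname{relu}(x_e-16)-\operatorname{relu}(x_e-32)\big)/16.$$
All first-layer neurons are stable, so LBP has exact affine expressions for $\rho_i$ and $\chi_j$. Their intervals and lines are those found above. The cancellation in (3) now takes place among the pixels, so LBP verifies every image.

For IBP, give pixel $e$ the interval $[16,32]$ if $e\in S$ and $\{16\}$ otherwise. Run IBP and intersect its output with $[0,\infty)$. This is an interval circuit of fan-in $2$, with size linear in that of the network.

For $S=G$, its input box lies in the ball of the negative image, so verification makes the output empty. For $S=\pi$, the box meets the ball of the positive image, so robustness makes the output nonempty. Theorem 2 applies as before. ∎

### A.7. Proof of Theorem 4

**A reference relaxation.** Treat $w_t=(x,a^{(1)},\dots,a^{(t)})$ as a vector of variables, so that $z^{(t+1)}$ is affine in $w_t$. Let the list $\mathcal T_0$ of *templates* consist of the zero function and the pixels. For $1\le t<m$, obtain $\mathcal T_t$ by appending $a_j^{(t)}-sz_j^{(t)}$ for every neuron $j$ of layer $t$ and every $s\in\mathcal S$. Since $0\in\mathcal S$, each coordinate of $w_t$ is a template.

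Given $X$, we assign a range $R_F$ to every template $F$ and put
$$P_t=\{w_t:F(w_t)\in R_F\text{ for all }F\in\mathcal T_t\}.$$
The initial ranges are $\{0\}$ and the sides of $X$. For a neuron $j$ of layer $t$, let $[l_j,u_j]$ be the range of $z_j^{(t)}$ on $P_{t-1}$. Its template with slope $s$ receives the range of $\operatorname{relu}(z)-sz$ on $[l_j,u_j]$.

Each $P_t$ contains all true executions on $X$. Consider CROWN with slopes in $\mathcal S$. By induction, its intervals contain the $[l_j,u_j]$, so its lines and its resulting bounds hold on these polytopes. It therefore suffices to reproduce the intervals $[l_j,u_j]$.

These intervals also lie inside the IBP intervals for $[0,255]^D$. Hence one constant $c_0$ satisfies $c_0+R_F\subseteq(0,\infty)$ for all $F$ and $X$.

**The network.** Each hidden layer $t$ of $\tilde f$ contains the original neurons and two *memory* neurons for every $F\in\mathcal T_{t-1}$, both with pre-activation $F(w_{t-1})+c_0$. Layer $t+1$ reads $a^{(t)}$ from the original neurons. It reads $w_{t-1}$ from the first memory copies, subtracting $c_0$.

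Finally, add to every pre-activation of layer $t+1$ the term
$$\xi_t=\sum_{F\in\mathcal T_{t-1}}(\text{activation of the first copy}-\text{activation of the second copy}),$$
and put $\xi_0=0$. On $[0,255]^D$ the memory neurons are active and $\xi_t=0$. Thus $\tilde f=f$ there, and the width is as claimed.

**Part (a).** We show by induction that Relaxed-CROWN-2 can obtain $[l_j,u_j]$ for each original neuron and $c_0+R_F$ for each memory neuron. The first layer is exact.

For the inductive step, consider a target $\Phi(w_t)+\xi_t$, where $\Phi$ is affine and $\Phi\le u$ on $P_t$. It suffices to derive the constant upper bound $u$, since lower bounds are symmetric. Write
$$\Phi=\Phi_0(w_{t-1})+\sum_j\lambda_ja_j^{(t)}.$$
By Farkas' lemma, $u-\Phi=\sum_{F\in\mathcal T_t}q_F(F)$, where each $q_F$ is a univariate affine function that is nonnegative on $R_F$.

Collect the terms belonging to neuron $j$ of layer $t$. Comparing coefficients of $a_j^{(t)}$ shows that their sum has the form $h_j(z_j^{(t)})-\lambda_ja_j^{(t)}$, with $h_j$ affine. It is nonnegative on the graph of ReLU over $[l_j,u_j]$. If $\lambda_j\ne0$, then $h_j/\lambda_j$ is a valid bounding line on the required side. If $\lambda_j=0$, then $h_j(z_j^{(t)})\ge0$ on $P_{t-1}$, and Farkas' lemma absorbs it into the older templates. We obtain the identity
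$$u=\Phi_0+\sum_{\lambda_j\ne0}h_j(z_j^{(t)})+\sum_{F\in\mathcal T_{t-1}}q_F(F). \tag{7}$$

Use these lines for the original neurons and the identity line for the first memory copies. The second copy of $F$ has weight $-1$ in the target. Give it the lower line $z-q_F(z-c_0)$, which is valid on $c_0+R_F$.

Every pre-activation of layer $t$ is its stated function of $w_{t-1}$ plus $\xi_{t-1}$. By (7), substitution therefore gives $u+\beta\xi_{t-1}$ for some number $\beta$. The second copy of the zero template has pre-activation $c_0+\xi_{t-1}$ and interval $\{c_0\}$. Its line may be given any slope while keeping its value at $c_0$, and we choose the slope that makes $\beta=0$.

The bound is now the constant $u$, with zero coefficients on layer $t-1$. This completes the induction.

**Part (b).** Let $P_t^\circ$ be the triangle relaxation. It is defined like $P_t$, using the convex hull of each ReLU graph over its own interval $[l^\circ,u^\circ]$. The same induction as above shows that $P_t^\circ\subseteq P_t$, and that CROWN with arbitrary lines is no tighter than this relaxation.

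Put $\Lambda_k=\prod_{i\le k}\|W^{(i)}\|_\infty$. Suppose that each point of $P_{k-1}$ has a counterpart in $P_{k-1}^\circ$ whose value of $z^{(k)}$ differs by at most $e_k$ in every coordinate. We may take $e_1=0$. Corresponding interval endpoints then differ by at most $e_k$ as well.

Let $h(z,l,u)$ be the chord of ReLU over $[l,u]$. The slopes $0$ and $1$, together with the grid slope nearest to that of the chord, give
$$\operatorname{relu}(z)\le a\le h(z,l,u)+(u-l)/Q\qquad\text{on }P_k.$$
Comparison with IBP gives $u-l\le2\epsilon\Lambda_k$.

On the convex domain $l\le z\le u$, the continuous function $h$ equals $0$, $z$ or $u(z-l)/(u-l)$. Each of its three partial derivatives has absolute value at most $1$. So $a$ lies within $3e_k+2\epsilon\Lambda_k/Q$ of a value allowed at the counterpart. We may therefore take
$$e_{k+1}=\|W^{(k+1)}\|_\infty\,(3e_k+2\epsilon\Lambda_k/Q).$$
This gives $e_m\le3^m\epsilon\Lambda_m/Q$. ∎
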